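# ASYMPTOTIC THEORY OF LOWESS FOR DEPENDENT DATA WITH SYMMETRIC ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cleveland's LOWESS is often justified by the theory of local M-estimators. We analyze the algorithm itself, with nearest neighbor windows, bisquare weights and a median scale recomputed at every pass, and show that its limit is different. The data are strongly mixing at a rate faster than any power, the errors are conditionally symmetric, and the span tends to zero polynomially. Under regularity and tail conditions, we obtain a linear expansion at an interior point for up to $\log^2 n$ iterations simultaneously. For unimodal errors whose law does not depend on the regressor, among others, the iterations from a uniformly consistent start converge geometrically with probability tending to one. The equivalent kernel of the limit is a geometric mixture of self-convolutions of the tricube kernel, and for normal errors the bias is 29% larger than that of the local M-estimator. With the usual least squares start and tail index between 1 and 2, any fixed number of iterations keeps the slow rate of least squares and has a stable limit. We find the sharp logarithmic number of iterations at which normality sets in. With Cauchy errors, no fixed number gives consistency. An example with asymmetric errors shows that the iterations can oscillate forever.

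**Key words and phrases:** Bisquare, equivalent kernel, iterative reweighting, local M-estimator, LOWESS, mixing condition, robustness, stable law.

## 1. Introduction

Let $(X_j,Y_j)$, $j=1,\ldots,n$, come from a strictly stationary process with $Y_j=m(X_j)+\varepsilon_j$. The best known robust estimator of $m$ is the LOWESS algorithm of Cleveland (1979). It uses the tricube kernel and the bisquare weight,

$$K(u)=\tfrac{70}{81}(1-|u|^3)_+^3,\qquad w_\sigma(y)=\{1-(y/6\sigma)^2\}_+^2 .$$

Let $H(x)$ be the distance from $x$ to the $r$th nearest design point, and put $u_j=u_j(x)=(X_j-x)/H(x)$. The ratio $r/n$ is the *span*. For weights $\delta=(\delta_j)$, let $F[\delta](x)$ be the intercept $a_0$ obtained by minimizing

$$\sum_{j=1}^n\delta_jK(u_j)(Y_j-a_0-a_1u_j)^2. \tag{1.1}$$

LOWESS starts from the least squares fit $\hat m_0=F[1]$ and repeats

$$\hat s_t=\mathop{\rm median}_{j\le n}|Y_j-\hat m_t(X_j)|,\qquad \delta_j=w_{\hat s_t}(Y_j-\hat m_t(X_j)),\qquad \hat m_{t+1}=F[\delta]. \tag{1.2}$$

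Two or three iterations are customary. Any convention may be used when $\hat s_t=0$ or (1.1) has no unique minimizer.

The theory of robust local regression concerns another estimator. With $\psi(y)=yw_\sigma(y)$, the *local M-estimator* solves

$$\sum_{j=1}^nK(u_j)\,\psi(Y_j-a_0-a_1u_j)\,u_j^k=0,\qquad k=0,1. \tag{1.3}$$

Estimators of this type were studied for independent data by Tsybakov (1986), Fan, Hu and Truong (1994), Welsh (1996) and Fan and Jiang (2000). Jiang and Mack (2001) treated mixing data, and they cite this theory as support for LOWESS.

The two algorithms are known to be distinct (Loader (1999)). In (1.3), an observation is judged by its distance from the line fitted at $x$. In (1.2), it is judged by its distance from the fit at its own design point. Each pass of LOWESS therefore couples neighboring windows, and the scale couples all of them. As far as we know, neither the limiting distribution of $\hat m_t$, $t\ge1$, nor the convergence of (1.2) has been established, even for independent normal errors. Shulman (2025) remarks that the bias of such iterations has received little attention because it is hard to analyze.

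The closest results are parametric. He and Portnoy (1992) showed that reweighted least squares inherits the rate of its starting value. Recursions in which each reweighting multiplies the previous error by a constant appear in Dollinger and Staudte (1991), Welsh and Ronchetti (2002), Johansen and Nielsen (2013) and Jiao (2026). We borrow that idea. Here the constant becomes a smoothing operator, and the start may be far from $m$ in many windows. An iterated kernel estimator whose bias solves an integral equation occurs, for a different reason, in Wang (2003). Stable limits for least squares smoothers under dependence are given by Peng and Yao (2004).

We study (1.2) under the conditions of Section 2, which include symmetric errors, fast mixing and a shrinking span. One number governs the results: $\lambda=1-E\psi'(\varepsilon)/Ew(\varepsilon)$. Each pass smooths the previous error, multiplies it by $\lambda$, and adds a new copy of the smoothing bias. The limiting bias is therefore that of (1.3) divided by $1-\lambda$, and the variance changes too. The least squares start survives with weight $\lambda^t$. For errors with tail index $\gamma\in(1,2)$, the number of iterations needed to remove it is asymptotically $(1/\gamma-1/2)\log r/\log(1/\lambda)$.

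Section 2 lists the assumptions. Section 3 gives the expansion and asymptotic normality. Section 4 treats convergence of the algorithm, and Section 5 the number of iterations under heavy tails. Section 6 contains two examples, one of which shows that convergence can fail without symmetry. All proofs are in the Appendix.

## 2. Notations and Assumptions

Fix $x_0\in(0,1)$. The letters $C$ and $c$ denote positive constants that may change from line to line.

(A1) $X_j$ takes values in $[0,1]$ and has a positive Lipschitz density $f$ there.

(A2) The function $m$ is twice continuously differentiable on $[0,1]$.

(A3) The conditional distribution function $F_x$ of $\varepsilon$ given $X=x$ is continuous and symmetric about zero, and $\sup_y|F_x(y)-F_{x'}(y)|\le C|x-x'|$.

(A4) The distribution function of $|\varepsilon|$ equals $1/2$ at a point $s$ and has a positive derivative there. Put $\psi_\sigma(y)=yw_\sigma(y)$, $w=w_s$, $\psi=\psi_s$, and

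$$\Gamma_0(x)=E[w(\varepsilon)|X=x],\quad \Gamma_1(x)=E[\psi'(\varepsilon)|X=x],\quad \Gamma_2(x)=E[\psi^2(\varepsilon)|X=x].$$

We assume $\Gamma_1(x)>0$ on $[0,1]$.

(A5) $n^\nu\le r\le n^{1-\nu}$ for some $\nu>0$.

(A6) $P(|\varepsilon|>y|X=x)\le Cy^{-\gamma}$ for all $x$ and $y>0$, where $\gamma>1$. Put $q=\min(\gamma,2)$.

(B1) The process $\{(X_j,Y_j)\}$ is strongly mixing, with $\alpha(\ell)=O(\ell^{-k})$ for every $k$.

(B2) Near $(x_0,x_0)$, the pair $(X_1,X_{1+\ell})$ has a density bounded uniformly in $\ell\ge1$.

(B3) $P(|\varepsilon_1|+|\varepsilon_{1+\ell}|>y\,|\,X_1=u,X_{1+\ell}=v)\le Cy^{-q}$ for $u,v$ near $x_0$, uniformly in $\ell\ge 1$.

For independent data, (B1)-(B3) follow from the other conditions. In general the errors may be heteroscedastic and serially dependent. Conditions (B2) and (B3) resemble those of Masry and Fan (1997). Symmetry and the mixing rate in (B1) are stronger than what Jiang and Mack (2001) need for (1.3).

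Define $\lambda(x)=1-\Gamma_1(x)/\Gamma_0(x)$. Since $w(y)-\psi'(y)=-yw'(y)$ is nonnegative, and positive for $0<|y|<6s$, we have $0<\lambda(x)<1$. When the error law is the same at all $x$, the constant 6 in the bisquare (see Mosteller and Tukey (1977)) makes the positivity of $\Gamma_1$ automatic.

**Proposition 2.1.** *Suppose that $F_x$ is continuous, symmetric and free of $x$, and that $P(|\varepsilon|\le s)=1/2$. Then $\Gamma_1>0.018$. If the law is also unimodal, then $\lambda<1/2$.*

Written without an argument, $\Gamma_i$ and $\lambda$ are evaluated at $x_0$. We put

$$N=r/2,\qquad h=\frac{N}{nf(x_0)},\qquad U_j=\frac{X_j-x_0}{h},\qquad T=\lceil\log^2n\rceil .$$

## 3. Asymptotic Properties

Let $K_i$ be the $i$-fold convolution of $K$, and let $\mu_2=\int u^2K(u)du=35/243$. Define

$$\beta=\tfrac12\mu_2m''(x_0)h^2,\qquad \beta_t=\beta\sum_{i=0}^t\lambda^i,\qquad G_t=\sum_{i=1}^t\lambda^{i-1}K_i,\qquad K^*=(1-\lambda)\sum_{i=1}^\infty\lambda^{i-1}K_i .$$

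**Theorem 3.1.** *Assume* (A1)-(A6) *and* (B1)*. There is $\kappa>0$ such that, with probability tending to one, for all $0\le t\le T$,*

$$\hat m_t(x_0)-m(x_0)=\beta_t+\frac1N\sum_{j=1}^n\Big\{G_t(U_j)\frac{\psi(\varepsilon_j)}{\Gamma_0}+\lambda^tK_{t+1}(U_j)\,\varepsilon_j\Big\}+{\rm Rem}_t, \tag{3.1}$$

*where*

$$|{\rm Rem}_t|\le o(h^2)+n^{-\kappa}\big(r^{-1/2}+\lambda^tr^{1/q-1}\big).$$

*The term $o(h^2)$ is nonrandom and does not depend on $t$.*

**Theorem 3.2.** *Assume* (A1)-(A6) *with $\gamma>2$,* (B1)-(B3)*, and $r=O(n^{4/5})$. For fixed $t$,*

$$\sqrt N\{\hat m_t(x_0)-m(x_0)-\beta_t\}\xrightarrow{L}\mathcal N(0,v_t),$$

*where*

$$v_t=\int E\Big[\{G_t(u)\psi(\varepsilon)/\Gamma_0+\lambda^tK_{t+1}(u)\varepsilon\}^2\,\Big|\,X=x_0\Big]du .$$

*If instead $t=t_n\to\infty$ with $t_n\le T$, then*

$$\sqrt N\Big\{\hat m_t(x_0)-m(x_0)-\frac{\beta}{1-\lambda}\Big\}\xrightarrow{L}\mathcal N\Big(0,\ \frac{\Gamma_2}{\Gamma_1^2}\int (K^*)^2\Big). \tag{3.2}$$

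**Remark 3.1.** By Theorem 3.1 of Jiang and Mack (2001), the local M-estimator with the same $\psi$, $K$ and $h$ has asymptotic bias $\beta$ and variance $\Gamma_2\int K^2/(N\Gamma_1^2)$. Now $\int u^2K^*=\mu_2/(1-\lambda)$, so (3.2) has the same form with $K^*$ in place of $K$. The Fourier transform of $K^*$ is $(1-\lambda)\hat K/(1-\lambda\hat K)$, and hence $\int(K^*)^2<\int K^2$. Under our assumptions, the two estimators are therefore never asymptotically equivalent. When $m''(x_0)\ne0$, the bandwidth that minimizes the mean squared error of (3.2) is

$$h_{opt}=\Big\{\frac{(1-\lambda)^2\,\Gamma_2\int(K^*)^2}{nf(x_0)\,\Gamma_1^2\,\mu_2^2\,m''(x_0)^2}\Big\}^{1/5}.$$

## 4. Fully Iterated LOWESS

We now fix the sample and let $t\to\infty$. The usual descent argument for reweighted least squares is not available, because each window minimizes its own criterion. The boundary must also be handled, since its influence eventually reaches every point and local linear weights can be negative there. In this section the starting function is arbitrary.

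**Theorem 4.1.** *Assume* (A1)-(A5)*,* (B1)*, and $\max\{\lambda(0),\lambda(1)\}\le1/2$.*

(i) *There are $\rho>0$ and $\vartheta<1$ such that the following holds with probability tending to one. There is a function $\hat m_\infty$ such that every start with $\sup|\hat m_0-m|\le\rho$ gives*

$$\sup_{0\le x\le1}|\hat m_t(x)-\hat m_\infty(x)|\le\vartheta^t\qquad\text{for all }t\ge1 .$$

(ii) *If* (A6) *holds and $r\ge n^{1/\gamma+\nu}$, the least squares start satisfies $\sup|\hat m_0-m|\le\rho$ with probability tending to one.*

(iii) *If* (B2) *holds and $r=O(n^{4/5})$, then* (3.2) *holds for $\hat m_\infty(x_0)$.*

**Remark 4.1.** Parts (i) and (iii) need no condition on the tails. By Proposition 2.1, the condition on $\lambda$ holds for every continuous, symmetric, unimodal error law that is free of $x$. For $r\asymp n^{4/5}$, part (ii) applies whenever $\gamma>5/4$.

## 5. Choice of the Number of Iterations

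One Newton step for (1.3) removes a start that has the usual rate from the limiting distribution (Jiang and Mack (2001), Theorem 4.1). A pass of LOWESS only smooths the start and multiplies it by $\lambda$. We return to the least squares start and determine how many passes are needed when the variance is infinite. Suppose that, for some $1<\gamma<2$ and $A>0$,

$$y^\gamma P(|\varepsilon|>y\,|\,X=x)\to A\qquad\text{as }y\to\infty\text{ and }x\to x_0. \tag{5.1}$$

Put $A_\gamma=A\int_0^\infty y^{-\gamma}\sin y\,dy$ and $g_t=\Gamma_2\Gamma_0^{-2}\int G_t^2$. For $t=t_n$, put

$$d_n=\lambda^tN^{1/\gamma-1}\|K_{t+1}\|_\gamma,\qquad c_n=N^{-1/2}+d_n,\qquad t_n^*=\Big(\frac1\gamma-\frac12\Big)\frac{\log r}{\log(1/\lambda)} .$$

**Theorem 5.1.** *Assume* (A1)-(A6)*,* (B1)-(B3) *and* (5.1)*, with the same $\gamma\in(1,2)$, and let $r=O(n^{4/5})$. For every sequence $t=t_n\le T$ and every real $v$,*

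$$E\exp\Big\{iv\,\frac{\hat m_t(x_0)-m(x_0)-\beta_t}{c_n}\Big\}-\exp\Big\{-\frac{g_tv^2}{2Nc_n^2}-A_\gamma\Big|\frac{vd_n}{c_n}\Big|^\gamma\Big\}\to0. \tag{5.2}$$

*In particular:*

(i) *If $\limsup t_n/t_n^*<1$, then $\sqrt N d_n\to\infty$, and $\{\hat m_t(x_0)-m(x_0)\}/d_n$ converges to the stable law with characteristic function $\exp(-A_\gamma|v|^\gamma)$.*

(ii) *If $\liminf t_n/t_n^*>1$, then* (3.2) *holds.*

For fixed $t$ the rate is $r^{1/\gamma-1}$, the same as with no robustness iterations. At $\gamma=1$ consistency itself can fail.

**Theorem 5.2.** *Assume* (A1)*,* (A2)*,* (A5) *and* (B1)*. Let the errors be i.i.d. standard Cauchy and independent of the design. For every fixed $t$ there is $c>0$ with*

$$\liminf_{n\to\infty}P\{|\hat m_t(x_0)-m(x_0)|\ge c\}>0 .$$

**Remark 5.1.** Theorem 4.1 covers Cauchy errors if the start is uniformly consistent, as a running median is by Lemma 7.1. We do not know whether LOWESS recovers from the least squares start when $\gamma\le1$ and $t\to\infty$. Fixed spans and limiting distributions under asymmetric errors are also not treated here.

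## 6. Illustrations

**Example 1.** Let the errors be standard normal and independent of the design. Then $6s=4.047$, and the truncated normal moments give $\Gamma_0=0.889$, $\Gamma_1=0.690$ and $\lambda=0.224$. The ratio of the asymptotic bias of LOWESS to that of the local M-estimator is as follows.

| $t$ | 0 | 1 | 2 | 3 | $\infty$ |
|---|---|---|---|---|---|
| $\beta_t/\beta$ | 1 | 1.224 | 1.275 | 1.286 | 1.289 |

At a peak of $m$ the fit is too low. High observations then receive smaller weights than low ones, and the next fit is lower still.

**Example 2.** Assume (A1), (A2), (A5) and (B1). Let the errors be i.i.d., independent of the design, and equal to $0,1,5,-212$ with probabilities $0.48, 0.04, 0.47, 0.01$. With probability tending to one, for all $x\in[0,1]$ and all $t\ge0$,

$$\hat m_t(x)-m(x)\in\begin{cases}[0.24,\ 0.30],&t\text{ even},\\ [0.071,\ 0.076],&t\text{ odd}.\end{cases} \tag{6.1}$$

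The recomputed scale alternately excludes and admits the errors equal to 5. Thus, without symmetry, LOWESS can fail to converge at every point, however large the sample. The proof is at the end of the Appendix.

## 7. Appendix

Put $b=r/n$, $\Delta_t=\hat m_t-m$, $z(u)=(1,u)^\top$ and $\mathbf e=(1,0)^\top$. Let

$$\chi_\sigma(y)=-yw_\sigma'(y)\ge0,\qquad \Gamma_0(x;\sigma)=E[w_\sigma(\varepsilon)|X=x],\qquad \lambda(x;\sigma)=\frac{E[\chi_\sigma(\varepsilon)|X=x]}{\Gamma_0(x;\sigma)} .$$

Taking $q=2$ when (A6) is not assumed, set

$$\kappa=\nu(1-1/q)/16,\qquad \eta=n^\kappa r^{-1/2},\qquad \omega=n^{-3\kappa}.$$

Then $b\le n^{-4\kappa}$, $r^{-(1-1/q)/4}\le n^{-4\kappa}$ and $\eta\le\omega$. The norm $\|\cdot\|_V$ is the supremum norm plus the total variation. All statements are for large $n$.

We use the inequality of Volkonskii and Rozanov (1959). If complex variables $V_1,\ldots,V_k$ are bounded by one and are determined by successive blocks of observations at least $\ell$ apart, then

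$$\Big|E\prod V_i-\prod EV_i\Big|\le16k\,\alpha(\ell). \tag{7.1}$$

**Lemma 7.1.** *Let $P$ and $P_n$ be the law and the empirical law of $(X_j,\varepsilon_j)$. Let $\Omega_n$ be the event that, for all products $R$ of two intervals,*

$$n|P_n(R)-P(R)|\le n^\kappa\{\sqrt{nP(R)}+1\}.$$

*Under* (B1)*, the probability of $\Omega_n$ tends to one.*

**Proof.** Fix $R$ and split the centered count into residue classes modulo $\ell=\lceil n^{\kappa/2}\rceil$. Expand the $2k$th moment of the sum over one class. By (7.1), it differs from its value under independence by at most $32kn^{2k}\alpha(\ell)=o(1)$. By Rosenthal's inequality it is therefore at most $C_k(1+nP(R))^k$. The inequalities of Minkowski and Markov show that the stated bound, with $n^{3\kappa/4}$ in place of $n^\kappa$, fails with probability $O(n^{-k\kappa/2})$.

On each axis choose $O(n)$ points so that the open gaps between them have probability at most $1/n$. These determine $O(n^4)$ rectangles, with sides open or closed. Every $R$ lies between two of them whose probabilities differ by at most $4/n$. A union bound with $k$ large completes the proof. $\square$

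We record some consequences that hold on $\Omega_n$. A function of bounded variation is a signed mixture of indicators of intervals. Hence, simultaneously for all $g$ and all $k$ supported in an interval of length $O(b)$,

$$\Big|\frac1N\sum_jk(X_j)g(\varepsilon_j)-\frac nNE\,k(X)g(\varepsilon)\Big|\le C\eta\|k\|_V\|g\|_V. \tag{7.2}$$

In particular, $k$ and $g$ may depend on the data. Under (A3) the expectation vanishes for odd $g$.

Lemma 7.1 also shows that the ball of radius $H(x)$ about $x$ has design probability $b(1+O(\eta))$. Thus $H(x)\asymp b$. Fix $C_0$ with $H(x),h\le C_0b$. We call $[x-C_0b,x+C_0b]$ the *window* of $x$, and call $x$ *inner* if its window lies in $[0,1]$. Let $W=\{u\in[-1,1]:x+H(x)u\in[0,1]\}$ and $c_x=2/|W|\in[1,2]$. By (7.2) and the Lipschitz conditions in (A1) and (A3), for $k$ supported in $[-1,1]$,

$$\frac1N\sum_jk(u_j)g(\varepsilon_j)=c_x\,E[g(\varepsilon)|X=x]\int_Wk+O(\omega\|k\|_V\|g\|_V), \tag{7.3}$$

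uniformly in $x$. For inner $x$, $W=[-1,1]$ and $c_x=1$.

Let $\mathbf S_W=\int_WKzz^\top$ and $\mu_i^W=\int_Wu^iK$. Up to reflection, $W=[-a,1]$ with $0\le a\le1$, so $\mathbf S_W$ is uniformly invertible. As $a$ grows, $\mu_1^W$ decreases to zero while $\mu_0^W$ and $\mu_2^W$ increase. Therefore

$$\frac{(\mu_1^W)^2}{\mu_0^W\mu_2^W}\le\frac{(81/440)^2}{(81/140)(1/12)}=\frac{1701}{2420},\qquad\text{and so}\qquad \mu_0^W\,\mathbf e^\top\mathbf S_W^{-1}\mathbf e\le\frac{2420}{719}<1.84^2. \tag{7.4}$$

With $R_j=m(X_j)-m(x)-m'(x)(X_j-x)$, the solution of (1.1) satisfies

$$F[\delta](x)-m(x)=\mathbf e^\top\mathbf M^{-1}\frac1N\sum_jK(u_j)z(u_j)\delta_j(R_j+\varepsilon_j), \tag{7.5}$$

where $\mathbf M=N^{-1}\sum_j\delta_jK(u_j)z(u_j)z(u_j)^\top$.

For an interval $I$, let $Q(I)$ be the maximum of $r^{-1}|\sum_{X_j\in I'}\varepsilon_j|$ over subintervals $I'$ of length at most $2C_0b$. Summation by parts gives $N^{-1}|\sum k(X_j)\varepsilon_j|\le CQ(I)\|k\|_V$ for $k$ supported in such a subinterval. Write $Q$ for the value on the window of $x$. By (7.3) and (7.5), $|\Delta_0(x)|\le C(b^2+Q)$ for all $x$, and for inner $x$,

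$$\Delta_0(x)=\tfrac12\mu_2m''(x)H(x)^2+\frac1N\sum_jK(u_j)\varepsilon_j+o(b^2)+O(\omega Q). \tag{7.6}$$

Suppose now that (A3) and (A6) hold, and that $|\varepsilon_j|\le\tau$ for all $X_j\in I$, where $1\le\tau\le r$. Then

$$\sum_{X_j\in I'}\varepsilon_j=n\int_0^\tau\{P_n(I'\times(y,\infty))-P_n(I'\times(-\infty,-y))\}\,dy .$$

The two rectangles have the same probability, which is at most $Cb\min(1,y^{-q})$. Lemma 7.1 gives

$$Q(I)\le Cn^\kappa\big(r^{-1/2}\tau^{1-q/2}\log n+\tau/r\big)\le Cn^\kappa(\tau/r)^{1/2}\log n. \tag{7.7}$$

**Lemma 7.2.** *Assume* (A1)-(A3) *and* (A5)*. Let $\Sigma\subset(0,\infty)$ be a compact interval on which $\Gamma_0(x;\sigma)$ is bounded away from zero. There is $\rho^*>0$ such that the following holds on $\Omega_n$, uniformly in inner $x$ and $\sigma\in\Sigma$. If $\delta_j=w_\sigma(\varepsilon_j-D_j)$ with $|D_j|\le\rho\le\rho^*$ in the window of $x$, then*

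$$F[\delta](x)-m(x)=\tfrac12\mu_2m''(x)H(x)^2+\xi_\sigma(x)+\mathcal A_\sigma D(x)+o(b^2)+O\{(\rho+\omega)(\rho+\eta+b^2)\},$$

*where*

$$\xi_\sigma(x)=\frac{\sum_jK(u_j)\psi_\sigma(\varepsilon_j)}{N\Gamma_0(x;\sigma)}=O(\eta),\qquad \mathcal A_\sigma D(x)=\frac{\sum_jK(u_j)\chi_\sigma(\varepsilon_j)D_j}{N\Gamma_0(x;\sigma)} .$$

*For any vector $D$, with the maximum taken over the window,*

$$|\mathcal A_\sigma D(x)|\le\{\lambda(x;\sigma)+C\omega\}\max|D_j|. \tag{7.8}$$

*If $D_j=L(X_j)$ with $|L|+b|L'|\le B$ in the window, then*

$$\mathcal A_\sigma D(x)=\lambda(x;\sigma)\int K(u)L(x+H(x)u)\,du+O(\omega B). \tag{7.9}$$

**Proof.** The function $w_\sigma$ has compact support and a Lipschitz derivative. Hence, uniformly in the value of $\varepsilon_j$,

$$\delta_j=w_\sigma(\varepsilon_j)+O(\rho),\qquad \delta_j\varepsilon_j=\psi_\sigma(\varepsilon_j)+\chi_\sigma(\varepsilon_j)D_j+O(\rho^2).$$

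By (7.3), $\mathbf M=\Gamma_0(x;\sigma)\,{\rm diag}(1,\mu_2)+O(\rho+\omega)$. For small $\rho^*$ it follows that $\mathbf e^\top\mathbf M^{-1}=\mathbf e^\top/\Gamma_0(x;\sigma)+O(\rho+\omega)$.

Also $R_j=\frac12m''(x)H(x)^2u_j^2+o(b^2)$, where the last term is controlled by the modulus of continuity of $m''$. Since $\psi_\sigma$ is odd, (7.2) shows that $\xi_\sigma=O(\eta)$ and that the average in (7.5) is $O(\rho+\eta+b^2)$. Substituting these estimates in (7.5), and applying (7.3) to the terms in $R_j$, gives the expansion.

The coefficients of $\mathcal A_\sigma$ are nonnegative, and by (7.3) they sum to $\lambda(x;\sigma)+O(\omega)$. This proves (7.8). Finally, (7.9) is (7.3) with $k(u)=K(u)L(x+H(x)u)$. $\square$

The bound (7.8) asks nothing of $D$ except its size. This lets us iterate even though $D$ depends on the whole sample. The next lemma controls the scales without requiring a uniformly consistent start.

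**Lemma 7.3.** *Under* (A1)-(A6) *and* (B1)*, $\max_{t\le T}|\hat s_t-s|\le CT\omega$ with probability tending to one.*

**Proof.** Let $\tau=r^{(1+1/q)/2}$. Call *sources* the points $0$, $1$, and those $X_j$ with $|\varepsilon_j|>\tau$. The expected number of such $j$ is at most $Cn\tau^{-q}\le Cn^{-4\kappa}/b$. So, with probability tending to one, there are at most $3\omega/b$ sources.

Let $\mathcal E_t$ be the set of $x\in[0,1]$ farther than $(t+1)C_0b$ from every source. The complement of $\mathcal E_T$ is covered by $O(T\omega/b)$ intervals of length $b$. On $\Omega_n$ it therefore contains a proportion $O(T\omega)$ of the design points.

We show by induction that $|\Delta_t|\le T\omega$ on $\mathcal E_t$. For $t=0$, (7.7) gives the bound $C\omega\log n$. Suppose the claim holds at $t$. All but a proportion $O(T\omega)$ of the absolute residuals are then within $T\omega$ of $|\varepsilon_j|$. The empirical distribution function of $|\varepsilon_j|$ is within $O(\omega)$ of the true one. So (A4) gives $|\hat s_t-s|\le CT\omega$, with $C$ free of $t$.

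Choose a neighborhood $\Sigma$ of $s$ on which $\Gamma_0(x;\sigma)\ge c$ and $\lambda(x;\sigma)\le\bar\lambda<1$. The window of any $x\in\mathcal E_{t+1}$ lies in $\mathcal E_t$. Lemma 7.2 gives

$$|\Delta_{t+1}(x)|\le\bar\lambda T\omega+O(\omega+T^2\omega^2)\le T\omega. \qquad\square$$

Let $V=\{x:|x-x_0|\le(T+1)C_0b\}$.

**Lemma 7.4.** *Assume* (A1)*,* (A3)*,* (A5)*,* (A6) *and* (B1)-(B3)*. Let $Z_j=Z_n(X_j,\varepsilon_j)$ be odd in $\varepsilon_j$, vanish for $X_j\notin V$, and satisfy $|Z_j|\le T^C(r^{-1/2}+r^{-1/q}|\varepsilon_j|)$. Then*

$$E\exp\Big(i\sum_{j=1}^nZ_j\Big)-\exp\{-nE(1-\cos Z_1)\}\to0 .$$

*If $|Z_j|\le T^Cr^{-1/2}$, then* (A6) *and* (B3) *are not needed.*

**Proof.** Let $a_j=e^{iZ_j}-1$, so that $|a_j|^2\le\min(4,Z_j^2)$. A tail bound $Cy^{-q}$ implies $E\min(1,r^{-2/q}\varepsilon^2)\le Cr^{-1}\log n$. Using symmetry for the first relation, and (B2) and (B3) for the second, we get

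$$-Ea_1=E(1-\cos Z_1)\le T^C/n,$$

$$E|a_ja_k|\le E\big[(|a_j|^2+|a_k|^2)1\{X_j,X_k\in V\}\big]\le T^Cb/n,\qquad j\ne k .$$

Since $|1+a_j|=1$, telescoping gives $|\prod_B(1+a_j)-1-\sum_Ba_j|\le\sum_{j<k\in B}|a_ja_k|$. Let $\ell=\lceil n^\kappa\rceil$. For a block $B$ of at most $\ell^2$ indices, it follows that

$$\Big|E\exp\Big(i\sum_BZ_j\Big)-\exp(|B|Ea_1)\Big|\le|B|\,\ell^2T^Cb/n .$$

Let $J$ be a union of such blocks that are at least $\ell$ apart. Since $\ell^2T^Cb\to0$ and $n\alpha(\ell)\to0$, (7.1) yields $E\exp(i\sum_JZ_j)=\exp(|J|Ea_1)+o(1)$.

Split $\{1,\ldots,n\}$ into alternating blocks of lengths $\ell^2$ and $\ell$. For the union of the short blocks, $|J|Ea_1\to0$. The same holds for every fixed multiple of $Z_j$, so the sum over the short blocks tends to zero in probability. For the long blocks, $|J|Ea_1=nEa_1+o(1)$. $\square$

**Proof of Proposition 2.1.** Put $u=\varepsilon/6s$, so that $P(|u|\le1/6)=1/2$. We have $\psi'(\varepsilon)=(1-u^2)(1-5u^2)1\{|u|\le1\}$. This is at least $1085/1296$ for $|u|\le1/6$, and at least $-4/5$ everywhere. The average of these two numbers exceeds $0.018$.

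In the unimodal case, Khinchine's theorem shows that $u$ is a mixture of uniform laws on intervals $[-a,a]$. Given $a$, the probability that $|u|\le1/6$ is $p(a)=\min(1,1/(6a))$, and the mean of $2\psi'-w$ is

$$\phi(a)=1-\tfrac{10}3a^2+\tfrac95a^4\quad(a\le1),\qquad \phi(a)=-\tfrac8{15a}\quad(a\ge1).$$

We claim that $\phi(a)>1.8\{p(a)-1/2\}$. For $a\le1/6$ this holds because $\phi>0.9$. For larger $a$ we need $\phi(a)+0.9-0.3/a>0$. On $[1/6,0.6]$ this function is concave and is positive at both ends. On $[0.6,0.8]$, $[0.8,0.85]$ and $[0.85,\infty)$, $\phi$ exceeds $-0.4$, $-0.47$ and $-0.544$ respectively, while $0.9-0.3/a$ is at least $0.4$, $0.525$ and $0.547$. This proves the claim. Averaging over $a$ gives $2\Gamma_1>\Gamma_0$. $\square$

**Proof of Theorem 3.1.** Take $\tau=T^2r^{1/q}$. The probability that some $X_j\in V$ has $|\varepsilon_j|>\tau$ is $O(T^{1-2q})$. So, by (7.7), with probability tending to one,

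$$Q(V)\le CQ_0,\qquad Q_0=T^3n^\kappa r^{1/q-1}\le\omega .$$

We work on this event, on $\Omega_n$, and on the event of Lemma 7.3. For $x\in V$ and $t\le T$, the ratios $H(x)/h$, $\Gamma_0(x;\hat s_t)/\Gamma_0$ and $\lambda(x;\hat s_t)/\lambda$ are all $1+O(T\omega)$. Also $m''(x)=m''(x_0)+o(1)$.

Define $SL(x)=\int K(u)L(x+hu)du$ and

$$\xi(x)=\frac1{N\Gamma_0}\sum_jK\Big(\frac{X_j-x}h\Big)\psi(\varepsilon_j),\qquad \Theta(x)=\frac1N\sum_jK\Big(\frac{X_j-x}h\Big)\varepsilon_j .$$

We compare $\Delta_t$ with the linear recursion

$$L_0=\beta+\Theta,\qquad L_{t+1}=\beta+\xi+\lambda SL_t,$$

on the shrinking intervals $V_t=\{x:|x-x_0|\le(T-t)C_0b\}$. The window of a point of $V_{t+1}$ lies in $V_t$.

Since $K$ is twice continuously differentiable, (7.2) and summation by parts give $|\xi|+b|\xi'|\le C\eta$ and $|\Theta|+b|\Theta'|\le CQ_0$ on $V_0$. The operator $S$ is an average and commutes with differentiation. Hence, on $V_t$,

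$$|L_t|+b|L_t'|\le C\rho_t,\qquad \rho_t=b^2+\eta+\lambda^tQ_0\le3\omega .$$

The norms $\|K((\cdot-x)/H(x))-K((\cdot-x)/h)\|_V$ and $\|\psi_{\hat s_t}-\psi\|_V$ are $O(T\omega)$. By (7.2) and oddness, $\xi_{\hat s_t}=\xi+O(T\omega\eta)$ on $V_0$.

Let $e_t=\sup_{V_t}|\Delta_t-L_t|$. By (7.6), $e_0\le o(b^2)+CT\omega\rho_0$. Suppose $e_t\le\omega$, and apply Lemma 7.2 with $D_j=\Delta_t(X_j)$ and $\rho=C\rho_t+e_t$. Use (7.9) for $L_t$ and (7.8) for $\Delta_t-L_t$. The result is

$$e_{t+1}\le(\lambda+CT\omega)e_t+CT\omega\rho_t+o(b^2).$$

In particular $e_{t+1}\le\omega$, so this inequality holds for all $t<T$. Since $(\lambda+CT\omega)^i\le2\lambda^i$ for $i\le T$, iterating it gives

$$e_t\le o(b^2)+CT^2\omega\rho_t\le o(h^2)+CT^5n^{-2\kappa}\big(r^{-1/2}+\lambda^tr^{1/q-1}\big).$$

Finally, $L_t=\beta_t+\sum_{i<t}\lambda^iS^i\xi+\lambda^tS^t\Theta$, and $S^i$ turns the kernel $K$ into $K_{i+1}$. Evaluating at $x_0$ gives (3.1). $\square$

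**Proof of Theorem 3.2.** Here $q=2$ and $h^2=O(N^{-1/2})$, so ${\rm Rem}_t=o_p(N^{-1/2})$. Let $Z_j$ be $vN^{-1/2}$ times the expression in braces in (3.1). Lemma 7.4 applies, and

$$nE(1-\cos Z_1)=N\int\frac{f(x_0+hu)}{f(x_0)}\,E[1-\cos Z_1\,|\,X_1=x_0+hu]\,du. \tag{7.10}$$

Use $|1-\cos y-y^2/2|\le|y|^p$ with $2<p<\min(\gamma,3)$. The kernels $G_t$ and $K_{t+1}$ are bounded in $L^1$ and $L^\infty$, uniformly in $t$, and $hu\to0$ uniformly on their supports. By (A3) and (A6), the conditional second moments of $(\psi(\varepsilon),\varepsilon)$ are continuous in $x$ and the $p$th moments are bounded. So (7.10) equals $v^2v_t/2+o(1)$, uniformly in $t\le T$.

This proves the first statement. For the second, note that $G_t\to K^*/(1-\lambda)$ in $L^2$, that $(1-\lambda)\Gamma_0=\Gamma_1$, and that $\beta_t=\beta/(1-\lambda)+o(h^2)$ as $t\to\infty$. $\square$

**Proof of Theorem 4.1.** (i) We work on $\Omega_n$. For $D\in\mathbb R^n$ with $\|D\|_\infty\le\rho$, and $|\sigma-s|\le2\rho$, put $\delta_j=w_\sigma(\varepsilon_j-D_j)$ and

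$$\Phi_x(D,\sigma)=F[\delta](x)-m(x),\qquad 0\le x\le1 .$$

By (7.3), $\mathbf M=c_x\Gamma_0(x)\mathbf S_W+O(\rho+\omega)$, which is uniformly invertible for small $\rho$. Let $\mathbf d$ be the vector that follows $\mathbf e^\top$ in (7.5). Since $\delta_j\varepsilon_j=\psi(\varepsilon_j)+O(\rho)$ and $\psi$ is odd, $\mathbf d=O(\rho+\omega)$. Differentiating (7.5) gives

$$\frac{\partial\Phi_x}{\partial\delta_j}=\frac1NK(u_j)\,\mathbf e^\top\mathbf M^{-1}z(u_j)\,\{\varepsilon_j+R_j-\mathbf d^\top z(u_j)\}.$$

We also have $\partial\delta_j/\partial D_j=-w_\sigma'(\varepsilon_j-D_j)$ and $\partial\delta_j/\partial\sigma=\chi_\sigma(\varepsilon_j-D_j)/\sigma$. Both are Lipschitz and vanish for $|\varepsilon_j|>C$. With $l_x(u)=K(u)\,\mathbf e^\top\mathbf S_W^{-1}z(u)$, it follows that

$$\sum_j\Big|\frac{\partial\Phi_x}{\partial D_j}\Big|=\frac{\sum_j|l_x(u_j)|\chi_s(\varepsilon_j)}{Nc_x\Gamma_0(x)}+O(\rho+\omega)=\lambda(x)\int_W|l_x|+O(\rho+\omega),$$

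$$\frac{\partial\Phi_x}{\partial\sigma}=\frac{\sum_jl_x(u_j)\,\varepsilon_j\chi_s(\varepsilon_j)}{Nsc_x\Gamma_0(x)}+O(\rho+\omega)=O(\rho+\omega).$$

The last step uses that $y\chi_s(y)$ is odd.

For inner $x$, $\int_W|l_x|=1$. For other $x$, $\lambda(x)\le1/2+O(b)$, and the Cauchy–Schwarz inequality with (7.4) gives $\int_W|l_x|<1.84$. So $\lambda(x)\int_W|l_x|$ is bounded by a constant less than one.

The map $\sigma(D)={\rm median}\,|\varepsilon_j-D_j|$ is 1-Lipschitz in the supremum norm, and $\sigma(0)=s+O(\omega)$. Thus, for a small fixed $\rho\le1/2$, there is $\vartheta<1$ such that $D\mapsto\Phi_x(D,\sigma(D))$ is $\vartheta$-Lipschitz on the ball $\|D\|_\infty\le\rho$, for every $x$. Its value at $D=0$ is $O(\omega)$.

One LOWESS pass, evaluated at the design points, is therefore a contraction of this ball into itself. Let $D^*$ be its fixed point and put $\hat m_\infty(x)=m(x)+\Phi_x(D^*,\sigma(D^*))$. Then $\sup|\hat m_t-\hat m_\infty|\le2\rho\vartheta^t$.

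(ii) By (A6), $\max_j|\varepsilon_j|\le\tau=n^{1/\gamma+\nu/2}$ with probability tending to one. Then (7.7) gives $\sup|\Delta_0|\le Cb^2+Cn^{\kappa-\nu/4}\log n\to0$.

(iii) By (i), we may reach $\hat m_\infty$ from the start $\hat m_0=m$. For this start, the proofs of Lemma 7.3 and Theorem 3.1 apply with $0$ and $1$ as the only sources, and with $L_0=0$ and $Q_0=0$. Condition (A6) is then not used. Since $\vartheta^T=o(N^{-1/2})$,

$$\hat m_\infty(x_0)-m(x_0)=\frac\beta{1-\lambda}+\frac1{N\Gamma_0}\sum_jG_T(U_j)\psi(\varepsilon_j)+o_p(N^{-1/2}).$$

The summands are bounded. The last sentence of Lemma 7.4 and the evaluation of (7.10) now give (3.2). $\square$

**Proof of Theorem 5.1.** The density $K_{t+1}$ is bounded by one and supported in $[-t-1,t+1]$. Hence $(2t+2)^{-1}\le\|K_{t+1}\|_\gamma\le1$, and Theorem 3.1 gives ${\rm Rem}_t=o_p(c_n)$. Apply Lemma 7.4 to $Z_j=Z_j'+Z_j''$, where

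$$Z_j'=\frac{vG_t(U_j)\psi(\varepsilon_j)}{Nc_n\Gamma_0},\qquad Z_j''=\frac{v\lambda^tK_{t+1}(U_j)\varepsilon_j}{Nc_n}.$$

These satisfy $|Z_j'|\le Cr^{-1/2}$ and $|Z_j''|\le CTr^{-1/\gamma}|\varepsilon_j|$.

The quantity $1-\cos(Z_1'+Z_1'')$ differs from $(1-\cos Z_1')+(1-\cos Z_1'')$ by at most $|Z_1'Z_1''|$. Since $Z_1'=0$ for $|\varepsilon_1|>6s$, we have $nE|Z_1'Z_1''|\le CT^2r^{1/2-1/\gamma}\to0$. The two parts can therefore be evaluated separately. As in the proof of Theorem 3.2, $nE(1-\cos Z_1')=g_tv^2/(2Nc_n^2)+o(1)$.

By (A6), (5.1) and dominated convergence, as $\theta\to0$ and $x\to x_0$,

$$E[1-\cos\theta\varepsilon\,|\,X=x]=\int_0^\infty\sin y\;P(|\theta\varepsilon|>y\,|\,X=x)\,dy=(A_\gamma+o(1))|\theta|^\gamma .$$

Formula (7.10) then gives $nE(1-\cos Z_1'')=A_\gamma|vd_n/c_n|^\gamma+o(1)$. This proves (5.2).

Finally, $\sqrt Nd_n=\lambda^tN^{1/\gamma-1/2}\|K_{t+1}\|_\gamma$ tends to infinity in case (i) and to zero in case (ii). In case (i), $\beta_t=O(N^{-1/2})=o(d_n)$. In case (ii), $t\to\infty$, so $g_t\to\Gamma_2\Gamma_1^{-2}\int(K^*)^2$. $\square$

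**Proof of Theorem 5.2.** Here $t$ is fixed, and constants may depend on it. The start is inconsistent, so Lemma 7.3 does not apply. We first show that the scales nevertheless stay in a fixed compact set.

Divide $[0,1]$ into cells of equal length between $C_0b$ and $2C_0b$. Condition on a design that satisfies the bounds of Lemma 7.1 for the rectangles $I\times\mathbb R$. Each cell then holds between $cr$ and $Cr$ points. The variables $Q(I)$ for different cells are independent, and Lévy's inequality gives $P\{Q(I)>M\}\le C/M$.

Let $\mathcal R_i$ be the union of those cells that have $i+1$ neighbors on each side, with $Q\le M$ on the cell and on all these neighbors. By the law of large numbers, we can fix $M$ so that $\mathcal R_t$ contains at least $9/10$ of the design points with probability tending to one. We claim that on this event and $\Omega_n$ there are constants $M_i$, $i\le t$, such that:

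(a) On $\mathcal R_i$, $|\Delta_i|\le M_i$, and $\Delta_i$ is $(M_i/b)$-Lipschitz within each cell.

(b) $1/4\le\hat s_i\le M_i+3$.

We use $F[\delta](x)=\mathbf e^\top\mathbf M^{-1}N^{-1}\sum K(u_j)z(u_j)\delta_jY_j$. The function $H$ is 1-Lipschitz and of order $b$. By summation by parts, the fit is bounded and $O(1/b)$-Lipschitz wherever $\mathbf M^{-1}$ is bounded and the sums of $\delta_jY_j$ over subintervals of the window are $O(r)$. This gives (a) for $i=0$.

Assume (a) at step $i$. Cut each cell of $\mathcal R_i$ into a fixed number of equal subcells on which $\Delta_i$ varies by at most $1/4$. By Lemma 7.1, the empirical law of the errors in each subcell is within $o(1)$ of the Cauchy law, uniformly over intervals. The proportion of all absolute residuals not exceeding $1/4$ is then at most $3/(4\pi)+1/10+o(1)<1/2$. Since $P(|\varepsilon|\le3)>0.79$, the proportion not exceeding $M_i+3$ is at least $0.69-o(1)$. This proves (b).

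The new weights exceed $3/4$ whenever the absolute residual is at most $1/2$. In each subcell this covers all errors in some interval of length $3/4$ inside $[-M_i-1,M_i+1]$. By (7.2), $\mathbf M^{-1}$ is bounded on $\mathcal R_{i+1}$. Moreover $\delta_jY_j$ is bounded for $X_j\in\mathcal R_i$, because $\delta_j=0$ unless $|\varepsilon_j|\le M_i+6\hat s_i$. So (a) holds at step $i+1$, and the claim follows. Put $\Sigma=[1/4,\max_iM_i+3]$.

Next we find an event on which the start is small near $x_0$ but does not vanish. Let $V'=\{x:|x-x_0|\le(t+1)C_0b\}$ and fix a small $\theta>0$. Given the design, the event that $|\varepsilon_j|\le\theta^2r$ for all $X_j\in V'$ has probability at least $\exp(-C/\theta^2)$. Given this event as well, those errors are independent and symmetric, with variance of order $\theta^2r$ and fourth moment $O(\theta^6r^3)$.

So $S^t\Theta(x_0)=N^{-1}\sum K_{t+1}(U_j)\varepsilon_j$ has conditional variance of order $\theta^2$ and fourth moment $O(\theta^4)$. By the inequalities of Paley–Zygmund and Kolmogorov, there are $c_1$ and $C_1$, free of $\theta$, such that

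$$|S^t\Theta(x_0)|\ge c_1\theta,\qquad Q(V')\le C_1\theta \tag{7.11}$$

holds with probability bounded away from zero as $n\to\infty$.

Suppose (7.11), (b) and $\Omega_n$ all hold. For $|x-x_0|\le tC_0b$, (7.6) gives $\Delta_0=\Theta+o(1)$, and $|\Theta|+b|\Theta'|\le C\theta$. Apply Lemma 7.2 with $\rho=C\theta$, $t$ times on shrinking intervals. As before, use (7.9) for the linear part and (7.8) for the remainder. This gives

$$\Delta_t(x_0)=\prod_{i<t}\lambda(x_0;\hat s_i)\cdot S^t\Theta(x_0)+O(\theta^2)+o(1),$$

with an $O$-constant free of $\theta$. Since $\lambda(x_0;\sigma)$ is bounded below on $\Sigma$, a small enough $\theta$ gives $|\Delta_t(x_0)|\ge c\theta$. $\square$

**Proof of (6.1).** Formulas (7.3)-(7.5) use neither continuity nor symmetry of the errors. We work on $\Omega_n$. Suppose that $|\delta_j-\bar\delta(\varepsilon_j)|\le e(\varepsilon_j)$ for fixed functions $\bar\delta\ge e\ge0$. Put

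$$\theta=\frac{E[\bar\delta(\varepsilon)\varepsilon]}{E\bar\delta(\varepsilon)},\qquad d=E[\bar\delta(\varepsilon)-e(\varepsilon)],\qquad \bar e=E[e(\varepsilon)|\varepsilon-\theta|],$$

and assume $d>0$. By (7.3), $\mathbf M\succeq(d-o(1))c_x\mathbf S_W$. So $\mathbf y=\mathbf M^{-1}\mathbf e$ satisfies $\mathbf y^\top\mathbf S_W\mathbf y\le(1+o(1))\,\mathbf e^\top\mathbf S_W^{-1}\mathbf e/(c_xd)^2$.

Subtract $\theta$ from both sides of (7.5), which replaces $\varepsilon_j$ by $\varepsilon_j-\theta$. The variable $\bar\delta(\varepsilon)(\varepsilon-\theta)$ has mean zero. Hence (7.3), the Cauchy–Schwarz inequality and (7.4) give

$$|F[\delta](x)-m(x)-\theta|\le c_x\bar e\int_WK|\mathbf y^\top z|+o(1)\le2\bar e/d+o(1),$$

uniformly in $x$ and in such $\delta$.

Taking $\bar\delta=1$ and $e=0$ shows that $\Delta_0=E\varepsilon+o(1)=0.27+o(1)$. Whenever $\Delta_t$ lies in either interval of (6.1), the median absolute residual comes from the observations with $\varepsilon_j=1$, and the errors equal to $-212$ get weight zero. Direct calculation gives the other weights, in the form $\bar\delta\pm e$:

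| Range of $\Delta_t$ | Range of $6\hat s_t$ | $\varepsilon=0$ | $\varepsilon=1$ | $\varepsilon=5$ | $\theta$ | $2\bar e/d$ |
|---|---|---|---|---|---|---|
| $[0.24,0.30]$ | $[4.20,4.56]$ | $0.992\pm0.003$ | $0.945\pm0.010$ | $0$ | $0.0735$ | $<0.002$ |
| $[0.071,0.076]$ | $[5.544,5.574]$ | $1\pm0.001$ | $0.945\pm0.001$ | $0.046\pm0.0025$ | $0.2705$ | $<0.022$ |

Each interval is mapped into the interior of the other. The $o(1)$ terms do not depend on $t$, so (6.1) follows by induction. $\square$
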